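\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\title{Purifying Pairwise Interactions in Linear Time:\\ Distribution-Free Convergence to the Functional ANOVA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Purification puts an $m\times n$ table of interaction effects into functional ANOVA form by moving mass into the main effects. Lengerich et al.\ claimed that centering rows and columns in turn halves the unpurified mass at each iteration, whatever the data distribution. A $2\times2$ table refutes this. We show that a different mass-moving step, of the same $O(mn)$ cost, satisfies a stronger bound than the one claimed. After a randomized set-up of cost $O(mn)$, each pass divides the unpurified mass, the root-mean-square error and the largest entrywise error by $mn$. Neither the rate nor the cost depends on the distribution, so every inverse-polynomial relative tolerance is reached in linearly many arithmetic operations. We also give a deterministic method which reaches a small relative root-mean-square error $\theta$ in $O(mn\log(1/\theta)/\log\log(1/\theta))$ operations.
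\end{abstract}

\section{Motivation}

The terms of a model $f_0+f_1(X_1)+f_2(X_2)+f_{12}(X_1,X_2)$ can be interpreted only after deciding how much of $f_{12}$ belongs to the main effects. Lengerich, Tan, Chang, Hooker and Caruana \cite{source} make this decision with the functional ANOVA (fANOVA). In a tree-based model $f_{12}$ is an $m\times n$ table $T$, which is \emph{pure} under a density $w$ if all its row and column means vanish. Their algorithm moves the row means and the column means into the main effects in turn, at a cost of $O(mn)$ per iteration. Progress is measured by the \emph{unpurified mass}
\begin{equation}
M(T)=\sum_i\Big|\sum_j w_{ij}T_{ij}\Big|+\sum_j\Big|\sum_i w_{ij}T_{ij}\Big|.
\end{equation}
Write $M^t=M(T^t)$ for the mass of the $t$th iterate. Their main theorem \cite[Theorem 2]{source} asserts that, for every table and every density,
\begin{equation}
M^t\le\epsilon\qquad\text{for all } t\ge\log_2(M^0/\epsilon).\label{eq:claim}
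\end{equation}
Two examples show what stands in the way of such a guarantee.

\subsection{Correlated Boolean Variables}

Let $X_1,X_2\in\{-1,1\}$ have density $(1+\rho X_1X_2)/4$, where $0<\rho<1$, and let $T^0=X_1-\rho X_2$. The column means are zero and the row means are $(1-\rho^2)X_1$. Removing them leaves $-\rho(X_2-\rho X_1)$, which is $-\rho$ times the transposed table. By induction,
\begin{equation}
M^t=\rho^tM^0,\qquad M^0=1-\rho^2.
\end{equation}
Thus \eqref{eq:claim} is false, even for strictly positive densities. At $\rho=0.999$, halving the mass takes 693 iterations. No function of $M^0/\epsilon$ and the table size bounds the number of iterations.\footnote{We use slice means, as the proofs in \cite{source} do. The formulas in its main text omit the division by the probability of the slice. In this example, that reading halves both $M$ and each step. If the row and column means are $uX_1$ and $vX_2$ with $uv\le0$, a half step on the rows gives $(u/2,\,v-\rho u/2)$. This preserves $uv\le0$ and lowers $|u|+|v|$ by only $(1-\rho)|u|/2$. Column steps are symmetric, so $M^t\ge\rho^tM^0$ under that reading too.}

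\subsection{Rare Bins}\label{sec:rare}

A natural repair is to call a fast least-squares solver. Such a solver reduces the error by a factor $\theta$ in the norm $\|T\|_w=(\sum w_{ij}T_{ij}^2)^{1/2}$, but this does not control $M^t/M^0$.

Let $X_1\sim\mathrm{Bernoulli}(\kappa)$, let $X_2$ be an independent uniform sign, and let $T^0=X_1-\kappa$. The pure part of $T^0$ is zero. The solver may return $\theta\|T^0\|_wX_2$, whose mass is at least $\theta/(2\sqrt\kappa)$ times $M^0$. Started from the table $X_2$ instead, it may return $\theta T^0/\|T^0\|_w$, whose error on the rare row is about $\theta/\sqrt\kappa$. Both losses are unbounded as $\kappa\to0$. The second matters for interpretation, because a plot of an effect displays its rare bins too.

\subsection{Contributions}

\begin{itemize}
\item We give a mass-moving algorithm, with set-up and passes of cost $O(mn)$, for which \eqref{eq:claim} holds with the base $2$ replaced by $mn$, for every density (Theorem~\ref{thm:main}). Any inverse-polynomial relative tolerance then costs $O(mn)$ in total, the cost of reading the table.
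\item We prove the same rate for the distance to the exact fANOVA, both in root mean square and in the worst cell of positive probability.
\item We give deterministic versions (Theorem~\ref{thm:det}). One has the same rate after a slightly longer set-up. The other reaches relative root-mean-square error $\theta$ at the cost of $o(\log(1/\theta))$ passes, set-up included, uniformly in the size of the table.
\end{itemize}

\section{Related Work}

The fANOVA for dependent features is developed in \cite{hooker}. Since \cite{source}, B\'enard \cite{benard} has estimated it for tree ensembles by solving one least-squares problem per tree. Ferrere et al.\ \cite{ferrere} compute it for categorical inputs by a greedy choice of basis, with a worst-case cost cubic in the number of cells. For a single table with $m\le n$, Gaussian elimination costs $O(m^2n)$.

Alternate centering is the method of alternating projections. Its rate is set by the angle between two subspaces \cite{kw}, and our first example is an instance of this classical fact. The same method is used in fixed-effects regression \cite{gaure}. Bounds that hold for all angles decay only polynomially \cite{evron}.

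Correia \cite{correia} observed that two-way fixed effects can be computed with graph Laplacian solvers \cite{st14}. On $\nu$ vertices and $\mu$ edges, the randomized solver of Jambulapati and Sidford \cite{js} takes time $\mu(\log\log\nu)^{O(1)}\log(1/\theta)$. For dense graphs, the closest work to ours is that of Koutis, Levin and Peng \cite{klp}, who compute spectral sparsifiers in linear time. These methods control $\|\cdot\|_w$. By Section~\ref{sec:rare}, converting their guarantee to $M^t/M^0$ or to the worst cell brings in $\log(1/w_{\min})$, where $w_{\min}$ is the least positive weight. Farfan, Ghadiri and Yang \cite{fgy} obtain entrywise relative accuracy for nonnegative right-hand sides. Their bit complexity is almost linear and grows with the logarithm of the weights.

Our randomized subroutine (Lemma~\ref{lem:rand}) is assembled from known sampling techniques \cite{ss,klp,clm,ks}. The new step behind Theorem~\ref{thm:main} is Lemma~\ref{lem:sweep}, which turns root-mean-square accuracy into accuracy for the mass and the worst cell, at constant overhead and for all weights. It contracts heavy edges to treat one range of weights at a time, an idea used for sparsification in \cite{st11} and for energy-norm solvers in \cite{ckp}.

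The fastest deterministic methods we know of take almost-linear time. They rest on the sparsifiers of Chuzhoy et al.\ \cite{cgl} or, for dense graphs, of Li and Vaughn \cite{lv}. Theorem~\ref{thm:det}(b) removes every factor beyond the size of the table. It applies \cite{bss,cgl} to blocks of rapidly growing size, inside a recursive preconditioner in the style of \cite{st14}. Its first step follows the expander approximation of weighted cliques in \cite{klpss}.

\section{Pure Interaction Effects}\label{sec:pure}

Let $W=(w_{ij})$ be a density with row sums $p_i$ and column sums $q_j$. We assume $m\le n$ and $n\ge2$, and ignore rows and columns of probability zero. Put $\|T\|_\infty=\max_{w_{ij}>0}|T_{ij}|$.

\begin{definition}
The pure part $T^*$ of $T$ is the table on the support of $w$ such that $M(T^*)=0$ and $T-T^*$ has the form $\alpha_i+\beta_j$.
\end{definition}

\noindent It exists and is unique, being the residual of the orthogonal projection of $T$ onto the additive tables. Moving mass into the main effects does not change it.

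\subsection{A Connection to Graph Laplacians}

For $z\in\mathbb R^m$, let $\bar z_j=q_j^{-1}\sum_iw_{ij}z_i$ and $(\Gamma z)_{ij}=z_i-\bar z_j$. Then $\|\Gamma z\|_w^2=z^\top Sz$, where
\begin{equation}
S=\diag(p)-W\diag(q)^{-1}W^\top=\sum_jS_j,\qquad
z^\top S_jz=\sum_{i<i'}\frac{w_{ij}w_{i'j}}{q_j}(z_i-z_{i'})^2.\label{eq:S}
\end{equation}
We call $S$ the \emph{row Laplacian} of $w$. It can be applied in $O(mn)$ operations without being formed. If the columns of $T$ are centered and $r_i=\sum_jw_{ij}T_{ij}$, then for some $z$
\begin{equation}
T-T^*=\Gamma z,\qquad r=Sz,\qquad M(T)=\|r\|_1.\label{eq:state}
\end{equation}
Moving $x_i$ out of each row $i$ and centering the columns again replaces $z$ by $z-x$. The algorithm of \cite{source} takes $x=\diag(p)^{-1}r$. This choice is the only thing we change.

The cells of positive weight form a bipartite graph on the rows and columns. We treat its components separately, keeping the same $n$ as an upper bound on their numbers of rows and columns. A component with one row is purified by centering its columns. The algorithm is therefore described for a connected support with $m\ge2$.

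We write $H\approx_\eta L$ for $(1-\eta)L\preceq H\preceq(1+\eta)L$, and identify graphs with their Laplacians.

\begin{definition}
An $\eta$-solver for a connected Laplacian $L$ is a symmetric matrix $\tilde Z\approx_\eta L^+$, given as a fixed sequence of additions and scalar multiplications. Its cost is the length of this sequence.
\end{definition}

\section{Calculating the fANOVA in Linear Time}

We use coordinates which separate the scales of $w$. Let $h(j)$ be a heaviest row of column $j$, and define a graph $G=\sum_jG_j$ on the rows by $z^\top G_jz=\sum_iw_{ij}(z_i-z_{h(j)})^2$. Then
\begin{equation}
S_j\preceq G_j\preceq mS_j.\label{eq:star}
\end{equation}
The first inequality holds because the mean minimizes squared error. The second follows from \eqref{eq:S} and $w_{h(j)j}\ge q_j/m$.

Merge the parallel edges of $G$ and take a rooted maximum spanning tree. For a tree edge $f$, let $d_f$ be its weight, $u_f$ the indicator of the rows below it, and $b_f=e_{\rm child}-e_{\rm parent}$. Thus $b_f^\top u_g$ is $1$ if $f=g$ and $0$ otherwise. Let $U$ have columns $u_f$, and put $A=U^\top SU$.

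Set $Q=n^{40}$. Let $\underline d_1$ be the least tree weight, and $\underline d_{s+1}$ the least tree weight which is at least $Q\underline d_s$. Define \emph{classes} and \emph{windows}
\begin{equation}
C_s=\{f:\underline d_s\le d_f<Q\underline d_s\},\qquad I_s=\{f:\underline d_s/Q\le d_f<Q\underline d_s\}.
\end{equation}
The classes partition the tree edges. Since $\underline d_{s+2}\ge Q^2\underline d_s$, each edge lies in at most two windows.

Given a set $I$ of tree edges, delete them from the tree and add up the rows of $W$ within each component. This gives a connected \emph{merged table} with $|I|+1$ rows. Let $S^I$ be its row Laplacian, and let $b_f^I$ be the image of $b_f$ for $f\in I$. The set-up builds a $Q^{-2}$-solver $\tilde Z_s$ for each $S^{I_s}$. Define $(\tilde R_s)_{fg}=(b^{I_s}_f)^\top\tilde Z_sb_g^{I_s}$ for $f,g\in I_s$, and let the other entries be zero. The matrices $A$ and $\tilde R_s$ are used only through products with vectors.

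\begin{algorithm}[ht]
\caption{Sweep}\label{alg:sweep}
\begin{algorithmic}[1]
\Require a vector $a$ indexed by the tree edges
\State $y^0\gets0$
\For{each class $s=1,2,\dots$}\Comment{From light edges to heavy edges}
\State $v^s\gets a-Ay^{s-1}$ on $C_s$, and $0$ elsewhere
\State $y^s\gets y^{s-1}+\tilde R_sv^s$
\EndFor
\State\Return the last $y^s$, denoted $\Phi a$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Purify-Table (one pass)}\label{alg:pass}
\begin{algorithmic}[1]
\Require $T,f_1,f_2,w$
\State Move the column means of $T$ into $f_2$
\State $r_i\gets\sum_jw_{ij}T_{ij}$ for every row $i$
\State $x\gets Zr$, where $Z=U(\Phi+\Phi^\top-\Phi^\top A\Phi)U^\top$
\State Subtract $x_i$ from row $i$ of $T$ and add it to $f_1(i)$, for every $i$
\State Move the column means of $T$ into $f_2$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Correctness}

Alg.~\ref{alg:pass} only moves mass, so it preserves every prediction of the model. From now on $T^t$ is the table after $t$ of its passes. We count real arithmetic operations, comparisons, square roots, and draws of uniform or Gaussian variables.

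\begin{theorem}\label{thm:main}
Fix $c\ge1$. For any density $w$, the set-up and each pass of Alg.~\ref{alg:pass} take $O(mn)$ operations, with a constant depending only on $c$. With probability at least $1-(mn)^{-c}$ over the set-up, for every table $T^0$ and every $t$,
\begin{equation}
M^t\le\frac{M^0}{(mn)^t},\qquad
\|T^t-T^*\|_w\le\frac{\|T^0-T^*\|_w}{(mn)^t},\qquad
\|T^t-T^*\|_\infty\le\frac{\|T^0-T^*\|_\infty}{(mn)^t}.\label{eq:main}
\end{equation}
In particular, $M^t\le\epsilon$ for all $t\ge\tau(\epsilon)=\log(M^0/\epsilon)/\log(mn)$.
\end{theorem}

A pass which fails to divide $M$ by $mn$ can be detected and undone, and the set-up redrawn. The bound on $M^t$ then holds with certainty, at the same expected cost. Randomness can also be avoided altogether:

\begin{theorem}\label{thm:det}
The following hold for deterministic mass-moving algorithms, for any $T^0$ and $w$.
\begin{enumerate}
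\item[(a)] For each fixed $\gamma>0$, the bounds \eqref{eq:main} hold with a set-up of cost $O(mn^{1+\gamma})$ and passes of cost $O(mn)$.
\item[(b)] Let $0<\theta<1$ and $\lambda=2+\log(1/\theta)$. In $O(mn\,\lambda/\log\lambda)$ operations in total, one reaches a table $T$ with $\|T-T^*\|_w\le\theta\|T^0-T^*\|_w$ and $M(T)\le2\theta\|T^0\|_w$.
\end{enumerate}
\end{theorem}

\noindent Both theorems are proved in Appendix~\ref{app}.

\subsubsection{Consequences}

The following corollaries hold whenever \eqref{eq:main} does. First, a constant number of passes makes every bin accurate, however rare it is.

\begin{corollary}
We have $\|T^t-T^*\|_\infty\le(mn)^{1-t}\|T^0\|_\infty$. If the support is connected, every entry of the centered main effects is within $2m(mn)^{1-t}\|T^0\|_\infty$ of its fANOVA value.
\end{corollary}
\begin{proof}
Let $L$ be the Laplacian of the bipartite support graph, with edge vectors $b_e$. The additive fit at a cell $e$ is $(T^0-T^*)_e=\sum_{e'}w_{e'}(b_e^\top L^+b_{e'})T^0_{e'}$. The maximum principle gives $w_{e'}|b_e^\top L^+b_{e'}|\le w_{e'}b_{e'}^\top L^+b_{e'}\le1$. Hence $\|T^0-T^*\|_\infty\le mn\|T^0\|_\infty$, which proves the first claim. Now write $T^t-T^*=\alpha_i+\beta_j$. Any two rows, or any two columns, are joined by a path of at most $2m$ cells. So $\alpha$ and $\beta$ each vary by at most $2m\|T^t-T^*\|_\infty$. Up to sign and centering, they are the errors of the main effects.
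\end{proof}

Second, further Boolean features can be absorbed.

\begin{corollary}\label{cor:bool}
Fix $\ell$, and let $w>0$ on $[m]\times[n]\times\{0,1\}^\ell$. Let $T^*$ be the orthogonal projection of a tensor $T$ onto the tensors whose one-dimensional slices all have mean zero. In $O(mn(t+1))$ operations, moving mass into lower-order terms gives $T^t$ with $\|T^t-T^*\|_w\le(mn)^{-t}\|T-T^*\|_w$.
\end{corollary}
\begin{proof}
For $x\in\{0,1\}^\ell$ let $\sigma(x)=(-1)^{\sum x_l}$. Put $\bar w_{ij}=(\sum_x1/w_{ijx})^{-1}$ and $\bar T_{ij}=\sum_x\sigma(x)T_{ijx}$. The map $(\Lambda V)_{ijx}=\sigma(x)\bar w_{ij}V_{ij}/w_{ijx}$ is an isometry from $L^2(\bar w)$ onto the tensors with zero means along the Boolean axes, and its adjoint is $T\mapsto\bar T$. Moreover $\Lambda V$ is pure exactly when $V$ is. Hence $T^*=\Lambda((\bar T)^*)$.

Run Alg.~\ref{alg:pass} on $\bar T$ with density proportional to $\bar w$, and put $T^t=\Lambda(\bar T^t)$. The error bound follows from \eqref{eq:main}. The tensor $T-T^t$ is orthogonal to all pure tensors, so it is a sum of terms which each omit an axis. Such terms are found by subtracting, for each axis in turn, the values at the first bin of that axis.
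\end{proof}

\section{Discussion}

\subsection{Higher-Order Interactions}

Like the theorem of \cite{source}, ours is stated for matrices. Beyond Corollary~\ref{cor:bool} we prove nothing for tensors. With three many-valued features the normal equations are no longer a graph Laplacian system, and several small extensions of Laplacian systems are as hard as general sparse systems \cite{kz}.

\subsection{The Cost Model}

Our bounds count exact arithmetic operations, as an iteration count such as \eqref{eq:claim} implicitly does. We do not analyze rounding. The constants are large and have not been optimized, and we report no experiments.

\section{Conclusions and Future Work}

Alternate centering has no distribution-free geometric rate. With a better choice of the mass to move, a pass of the same order of cost gains a factor $mn$ under every distribution. It remains open whether \eqref{eq:main} can be achieved with a set-up which is both deterministic and linear, and how quickly general three-way tables can be purified.

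\appendix
\section{Analysis}\label{app}

The theorems follow from four lemmas. For a set $I$ of tree edges, let $R_I$ be the inverse of the principal submatrix $A_{II}$, padded with zeros.

\begin{lemma}\label{lem:scale}
For every $I$ and all $f,g\in I$, we have $(R_I)_{fg}=(b_f^I)^\top(S^I)^+b_g^I$ and
\begin{equation}
|A_{fg}|\le n^2\min(d_f,d_g),\qquad|(R_I)_{fg}|\le\frac{n}{\max(d_f,d_g)}.\label{eq:scale}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:sweep}
The tree and the merged tables of all windows can be computed in $O(mn)$ operations. If each $\tilde Z_s$ is a $Q^{-2}$-solver of cost $O(|I_s|n)$, then $Z$ can be applied in $O(mn)$ operations, and
\begin{equation}
\|r-SZr\|_1\le n^{-7}\|r\|_1\qquad\text{for all }r\perp\one.
\end{equation}
\end{lemma}

In the next two lemmas, $S$ is the row Laplacian of any connected table with $k$ rows and at most $n$ columns, where $2\le k\le n$.

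\begin{lemma}\label{lem:rand}
Fix $c\ge1$. In $O(kn)$ operations one can build, with probability at least $1-n^{-c}$, an $n^{-80}$-solver for $S$ of cost $O(kn)$.
\end{lemma}

\begin{lemma}\label{lem:det}
There is an absolute constant $C_0$ such that, for $0<\delta\le1/2$, a $\delta$-solver for $S$ of cost $O(kn)$ can be built deterministically in $O(kn\delta^{-C_0})$ operations. The implied constants do not depend on $\delta$.
\end{lemma}

We use \emph{iterative refinement} throughout. If $\tilde Z$ is an $\eta$-solver for $L$, then $\sum_{l<\ell}\tilde Z(\Id-L\tilde Z)^l$ is an $\eta^\ell$-solver, since an eigenvalue $x$ of $L^{1/2}\tilde ZL^{1/2}$ becomes $1-(1-x)^\ell$. If $H\preceq L\preceq\kappa H$, then a $\frac12$-solver for $H$, multiplied by $2/(3\kappa)$, is a $(1-\frac1{3\kappa})$-solver for $L$. So $O(\kappa)$ refinement steps give a $\frac12$-solver for $L$. Chebyshev iteration does the same in $O(\sqrt\kappa)$ steps.

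We also use the following published results. Graphs have $\nu$ vertices, $\mu$ edges and, except in (F4), arbitrary positive weights.
\begin{enumerate}
\item[(F1)] \cite{ss,tropp} Let $L=\sum_eL_e$ be a sum of positive semidefinite matrices of order at most $2n$, and let $\tau_e\ge\tr(L_eL^+)$ and $\delta\le1/2$. Keep each term independently with probability $\min(1,C\tau_e\delta^{-2}\log n)$, and divide it by that probability. For any fixed $c'$ and large enough $C$, the resulting sum is $\approx_\delta L$ with probability at least $1-n^{-c'}$.
\item[(F2)] \cite[Theorem 3.1]{ks} For a connected Laplacian $L$, $\delta\le1/2$ and fixed $c'>1$, one can compute in expected time $O(\mu\delta^{-2}\log^3\nu)$ a sparse Cholesky factorization of a matrix which is $\approx_\delta L$ with probability at least $1-2\nu^{-c'}$.
\item[(F3)] \cite{bss} For a simple graph $L$, a graph $H\approx_\delta L$ with $O(\nu/\delta^2)$ edges can be computed deterministically in $(\nu/\delta)^{O(1)}$ operations.
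\item[(F4)] \cite[Section 6]{cgl} Fix $\gamma>0$. For integer weights at most $B$, where $B\ge2$, one can compute deterministically in time $O(\mu^{1+\gamma}\log B)$ a graph on the same vertices, with $O(\nu\log\nu\log B)$ edges, whose Laplacian is within a factor $(\log 2\mu)^{O(1)}$ of the original.
\item[(F5)] \cite{eest} For a connected graph $L$ with edge lengths $1/w_e$, a spanning tree $F$ of total stretch $\kappa=O(\mu\log^3\nu)$ can be computed deterministically in time $O(\mu\log^2\nu)$. By Cauchy--Schwarz along tree paths, $F\preceq L\preceq\kappa F$.
\item[(F6)] (Margulis, Gabber--Galil; see \cite[Section 8]{hlw}) For every perfect square $K$ there is an explicit 8-regular multigraph on $K$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $5\sqrt2$.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:scale}}
\begin{proof}
Across any edge of $S$, the vectors $u_f$ and $u_g$ change by $0$ or $\pm1$. Hence
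\[
|A_{fg}|\le A_{ff}\le u_f^\top Gu_f\le m^2d_f.
\]
The last step holds because an edge of a maximum spanning tree is a heaviest edge across its cut. Symmetry gives the first bound in \eqref{eq:scale}. Keeping only the tree edges in \eqref{eq:star} gives $y^\top Ay\ge m^{-1}\sum_fd_fy_f^2$. So $A_{II}$ is invertible and $(R_I)_{gg}\le m/d_g$.

As $y$ ranges over the vectors supported on $I$, $Uy$ ranges over the vectors which are constant on each merged row and vanish at the root. Merging rows with equal values changes no column variance. So this correspondence carries the form $A_{II}$ to the form $S^I$ modulo constants, and the functional $y\mapsto y_f$ to $b_f^I$. The inverse forms then agree, which is the stated identity.

The vector $(S^I)^+b_g^I$ is harmonic except at the two ends of $g$, so it attains its extremes there. Hence $|(R_I)_{fg}|\le(R_I)_{gg}\le m/d_g$. Symmetry gives the second bound.
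\end{proof}

\subsection{Proof of Lemma \ref{lem:sweep}}
\begin{proof}
Write $\psi_{hg}=\min(1/Q,\,d_h/d_g)$ and $J_s=C_1\cup\dots\cup C_s$. Every sum over tree edges has at most $n$ terms.

\emph{The error of one window.} By Lemma~\ref{lem:scale}, $\tilde R_s\approx_{Q^{-2}}R_{I_s}$. Weights in a window differ by a factor of at most $Q^2$, so for $f,g\in I_s$,
\begin{equation}
|(\tilde R_s-R_{I_s})_{fg}|\le Q^{-2}\sqrt{(R_{I_s})_{ff}(R_{I_s})_{gg}}\le\frac{n}{Q^2\sqrt{d_fd_g}}\le\frac{n}{Q\max(d_f,d_g)}.\label{eq:inexact}
\end{equation}
Define a matrix $E$ by columns. For $g\in C_s$, let $E_{hg}=(A\tilde R_s-\Id)_{hg}$ if $h\in J_s$, and let $E_{hg}=0$ otherwise.

The entry $(AR_{I_s}-\Id)_{hg}$ vanishes for $h\in I_s$. For $h\in J_s\setminus I_s$ we have $d_h<d_g/Q$, and \eqref{eq:scale} bounds its absolute value by $n\cdot n^2d_h\cdot n/d_g=n^4\psi_{hg}$. By \eqref{eq:scale} and \eqref{eq:inexact},
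\[
|(A(\tilde R_s-R_{I_s}))_{hg}|\le\frac{n^3}{Q}\sum_f\frac{\min(d_h,d_f)}{\max(d_f,d_g)}\le\frac{n^4}{Q}\min\Big(1,\frac{d_h}{d_g}\Big)\le n^4\psi_{hg}.
\]
Therefore
\begin{equation}
|E_{hg}|\le2n^4\psi_{hg}\qquad\text{for all }h,g.\label{eq:E}
\end{equation}

\emph{The error of the sweep.} We claim that in Alg.~\ref{alg:sweep},
\begin{equation}
Ay^s-a=E(v^1+\dots+v^s)\qquad\text{on }J_s.\label{eq:inv}
\end{equation}
On $J_{s-1}$, step $s$ adds $A\tilde R_sv^s=Ev^s$ to the left side, because $v^s$ vanishes there. On $C_s$, the left side equals $-v^s+A\tilde R_sv^s=Ev^s$, and $Ev^l$ vanishes there for $l<s$. This proves \eqref{eq:inv} by induction. Write $v=\sum_sv^s=Na$. At the last step, \eqref{eq:inv} says that $\Delta:=A\Phi-\Id$ equals $EN$.

There may be $m-1$ classes, so we must show that $v^s$ does not grow from one class to the next. Take $a=e_g$. The vector $y^{s-1}$ is supported on $J=J_{s-1}$, so \eqref{eq:inv} gives
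\[
y^{s-1}=R_J\big(a+E(v^1+\dots+v^{s-1})\big).
\]
By \eqref{eq:scale}, the entries of $AR_J$ are at most $\sum_fn^2d_f\cdot n/d_f\le n^4$ in absolute value. With \eqref{eq:E}, this yields
\[
\|v^s\|_\infty\le1+n^4\big(1+n^2\cdot2n^4Q^{-1}\|v\|_\infty\big)\le2n^4+\tfrac12\|v\|_\infty.
\]
The $v^s$ have disjoint supports, so $\|v\|_\infty\le4n^4$. That is, $|N_{fg}|\le4n^4$.

Also, $v^s=0$ before the class of $g$, and $v^s=e_g$ at that class. So $N_{fg}\ne0$ implies $d_f\ge d_g$, and hence $\psi_{hf}\le\psi_{hg}$. It follows that
\begin{equation}
|\Delta_{hg}|\le8n^9\psi_{hg}.\label{eq:Delta}
\end{equation}

\emph{Symmetrization.} We have $\Phi A-\Id=A^{-1}\Delta A$. By \eqref{eq:scale} and \eqref{eq:Delta}, its entries are bounded by
\[
\sum_{h,g}\frac n{d_h}\cdot8n^9\frac{d_h}{d_g}\cdot n^2d_g\le8n^{14}.
\]
For $Y=\Phi+\Phi^\top-\Phi^\top A\Phi$ we have $\Id-AY=(\Phi A-\Id)^\top\Delta$. Its entries are therefore bounded by $n\cdot8n^{14}\cdot8n^9/Q\le n^{-10}$.

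Let $r\perp\one$ and $r'=r-SZr$. Then $U^\top r'=(\Id-AY)U^\top r$ and $\|U^\top r\|_\infty\le\|r\|_1$, so $\|U^\top r'\|_1\le n^{-8}\|r\|_1$. Since $r'\perp\one$, we have $r'=\sum_f(u_f^\top r')b_f$. Hence $\|r'\|_1\le2n^{-8}\|r\|_1\le n^{-7}\|r\|_1$.

\emph{Cost.} Forming $G$ costs $O(mn)$, and Prim's algorithm and sorting the tree edges cost $O(m^2)$. Summing up the tree gives all the vectors $u_f$ and $W^\top u_f$ in $O(mn)$ operations. The indicator of a merged row is the vector $u_f$ of the edge of $I$ just above it ($\one$ at the root), minus the vectors $u_g$ of the edges of $I$ just below it. Each $g\in I$ is subtracted once, so the merged table costs $O(|I|n)$. Recall that $\sum_s|I_s|\le2m$.

During a sweep we maintain $Uy$ and $W^\top Uy$. By \eqref{eq:S}, changing one coordinate of $y$ or reading one coordinate of $Ay$ then costs $O(n)$. So step $s$ costs $O(|I_s|n)$, and $\Phi$ is a fixed sequence of $O(mn)$ additions and scalar multiplications. Transposing each operation and reversing their order applies $\Phi^\top$ at the same order of cost. Hence $Z$ costs $O(mn)$.
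\end{proof}

\subsection{Proof of Lemma \ref{lem:rand}}
\begin{proof}
For bounded $n$ we invert $S$ exactly, so let $n$ be large and put $\delta=n^{-1/40}$. It suffices to build an $O(\delta)$-solver of cost $O(kn)$, since $O(1)$ refinement steps then finish the proof. We first describe one attempt.

\emph{Few rows: $k\le n^{1/4}$.} Form the graph $G$ of this table and compute $G^+$. By \eqref{eq:star}, with $k$ in place of $m$, the numbers $\tau_j=k\tr(G_jG^+)$ satisfy $\tau_j\ge\tr(S_jS^+)$ and $\sum_j\tau_j\le k^2$. Each takes $O(k)$ operations to compute. Sample the terms $S_j$ by (F1), form their sum, and take its pseudoinverse. The expected cost of forming and inverting the sum is $O(k^4\delta^{-2}\log n)=O(kn^{4/5}\log n)$.

\emph{Many rows: $k>n^{1/4}$.} Let $L=\sum_ew_eb_eb_e^\top$ be the Laplacian of the bipartite support graph. It has between $n^{1/4}$ and $2n$ vertices, and $S$ is its Schur complement onto the rows. So $r^\top S^+r=(r,0)^\top L^+(r,0)$ for $r\perp\one$. A solver for $L$, restricted to the rows and projected off $\one$ on both sides, is therefore a solver for $S$.

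Let $L_0$ consist of a fixed spanning tree together with each other edge independently with probability $\delta$, without rescaling. Since $L_0\preceq L$, the number $\alpha_e=w_eb_e^\top L_0^+b_e$ is at least the leverage $w_eb_e^\top L^+b_e$. The leverage is also at most $1$.

Following \cite{clm}, let $\sigma_e$ be the leverage of $e$ in $L_0\cup\{e\}$. It equals $\alpha_e$ if $e\in L_0$ and $\alpha_e/(1+\alpha_e)$ otherwise. It is independent of the event $e\in L_0$, which has probability at least $\delta$. The leverages of the edges of $L_0$ sum to less than $2n$. Hence
\begin{equation}
\mathbb E\sum_e\min(1,\alpha_e)\le2\,\mathbb E\sum_e\sigma_e\le\frac2\delta\,\mathbb E\sum_{e\in L_0}\sigma_e\le\frac{4n}\delta.\label{eq:lev}
\end{equation}

By (F2), factor some $\tilde L_0=VV^\top\approx_{1/2}L_0$, at expected cost $O((n+\delta kn)\log^3n)$. Draw a constant number $\ell$ of vectors $\xi_l=\tilde L_0^+Vg_l$, with $g_l$ independent standard Gaussian vectors. Put $\hat\alpha_e=w_e\sum_l(b_e^\top\xi_l)^2$. This is a $\chi^2_\ell$ variable times a number in $[2\alpha_e/3,\,2\alpha_e]$. A $\chi^2_\ell$ variable leaves $[\delta,1/\delta]$ with probability at most $\delta^{\ell/2}+2\ell e^{-1/(2\ell\delta)}$. If this happens for none of the at most $n^2$ edges, then $\tau_e=\min(1,2\hat\alpha_e/\delta)$ satisfies
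\[
\min(1,\alpha_e)\le\tau_e\le4\delta^{-2}\min(1,\alpha_e).
\]
Sample the edges of $L$ by (F1) with these $\tau_e$. By \eqref{eq:lev}, this keeps $O(n\delta^{-5}\log n)$ edges in expectation, counting only outcomes in which the preceding estimates hold. Factor the sample by (F2) with accuracy $\delta$, at expected cost $O(n\delta^{-7}\log^4n)=O(\delta^3kn\log^4n)$. Triangular solves now give an $O(\delta)$-solver for $L$, with cost proportional to the size of the factor.

\emph{Failure probability.} An attempt relies on $O(1)$ accuracy guarantees. By the choice of constants, the probability that any of them fails is at most $n^{-c-1}$. In both cases the attempt does $O(kn)$ fixed work, and the expected further work up to the first failure is $O(\delta kn\log^3n)$. Abandon the attempt if this further work exceeds $kn$ or a step cannot be carried out. By Markov's inequality, this has probability at most $n^{-1/50}$. Make $\lceil50(c+1)\rceil$ independent attempts and use the first which is not abandoned. The total failure probability is $O(n^{-c-1})$, and the solver has cost $O(kn)$.
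\end{proof}

\subsection{Proof of Lemma \ref{lem:det}}
\begin{proof}
After dividing $\delta$ by a constant, it suffices to build an $O(\delta)$-solver for small $\delta$. Let $\beta_1=\lceil\delta^{-8}\rceil$. If $k\le\beta_1$, compute $S^+$ exactly in $O(k^2n)=O(kn\delta^{-8})$ operations. So assume $k>\beta_1$, and fix $\gamma=1/40$.

\emph{Step 1: an explicit graph $H_0\approx_{2\delta}S$.} Take a perfect square $K\in[k/\delta,4k/\delta]$. A power of the graph in (F6) gives a symmetric stochastic $K\times K$ matrix $P$ with $\delta^{-O(1)}$ nonzero entries per row and $\|P-\one\one^\top/K\|\le\delta$.

For a column $j$, cut $[0,K)$ into consecutive intervals of lengths $Kw_{ij}/q_j$. Given $z$, let $\zeta$ equal $z_i-\bar z_j$ on the $i$th interval, and let $\zeta_x=(\zeta(l+x))_{0\le l<K}$ for $x\in[0,1)$. Then $z^\top S_jz=\frac{q_j}K\int_0^1\|\zeta_x\|_2^2\,dx$. We replace this form by
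\begin{equation}
\frac{q_j}K\int_0^1\zeta_x^\top(\Id-P)\zeta_x\,dx=\frac{q_j}{2K}\sum_{l,l'}P_{ll'}\int_0^1\big(\zeta(l+x)-\zeta(l'+x)\big)^2dx.\label{eq:exp}
\end{equation}
This is a Laplacian form in $z$. Its edges are found in $K\delta^{-O(1)}$ operations by merging the breakpoints of the unit intervals $l,l'$ whenever $P_{ll'}\ne0$.

The function $x\mapsto\one^\top\zeta_x$ has mean zero, and at most $k$ of its $K$ terms vary with $x$. Its mean square is thus the variance of the sum of those terms, which is at most $k\int\|\zeta_x\|_2^2\,dx$ by Cauchy--Schwarz. Hence $|\int\zeta_x^\top P\zeta_x\,dx|\le(\delta+k/K)\int\|\zeta_x\|_2^2\,dx$, and \eqref{eq:exp} has relative error at most $2\delta$. Adding the columns in a $k\times k$ array gives $H_0$ in $kn\delta^{-O(1)}$ operations.

\emph{Step 2: coarse sparsifiers for arbitrary weights.} We claim that for any graph $H$ with $\nu\ge2$ vertices and $\mu$ edges, one can compute in time $O((\mu+\nu)\nu^\gamma)$ a graph $\hat H$ with $O(\nu^{1+\gamma})$ edges such that
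\begin{equation}
\hat H\preceq H\preceq O(\nu^\gamma)\hat H.\label{eq:coarse}
\end{equation}
We reduce to (F4) by contraction, as in \cite{st11}. Merge parallel edges and let $F$ be a maximum spanning forest. Group the edges greedily into classes with weights in $[\omega_s,\nu^3\omega_s)$, where $\omega_{s+1}\ge\nu^3\omega_s$. Let $F_{\ge s}$ consist of the forest edges of class at least $s$. For an edge $e$ of class $s$, move each end to a fixed representative of its component in $F_{\ge s+2}$. Kruskal's algorithm supplies these representatives. Call the moved edge $e'$ and the resulting graph $H'$.

Each end moves along fewer than $\nu$ forest edges, all of weight at least $\nu^3w_e$. By Cauchy--Schwarz, $w_e(b_e^\top z-b_{e'}^\top z)^2\le4\nu^{-2}z^\top Fz$. Summing over at most $\nu^2/2$ edges gives $H'\preceq2H+4F$ and $H\preceq2H'+4F$. Thus $H/4\preceq H'+F\preceq7H$.

The ends of an edge of class $s$ lie in one component of $F_{\ge s}$. So if $e'$ is not a loop, each of its ends represents a component touched by a forest edge of class $s$ or $s+1$. After loops are deleted, the classes of $H'$ therefore have at most $4\nu$ non-isolated vertices in total. In each class, divide the weights by $\omega_s$, round them down to powers of two, and merge parallel edges. This gives integer weights at most $\nu^5$. Apply (F4), with exponent $\gamma/4$, to each class. Restoring the factors $\omega_s$, adding $F$ and rescaling proves \eqref{eq:coarse}.

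\emph{Step 3: a chain of graphs.} Let $\beta_{s+1}=\min(\beta_s^2,k)$, ending at $\beta_{\bar s}=k$, where $\bar s\ge2$. At level $s$, cut the rows into consecutive groups of size $\beta_s$, the last possibly smaller. A \emph{piece} consists of the edges between two groups, or within one. There are $O(k^2/\beta_s^2)$ pieces, each on at most $2\beta_s$ vertices.

Obtain $H_1\approx_\delta H_0$ by applying (F3) to each piece of $H_0$ at level $1$. This takes $k^2\delta^{-O(1)}$ operations. For $s\ge2$, obtain $H_s$ by applying Step 2 to each piece of $H_{s-1}$ at level $s$. Then
\[
H_s\preceq H_{s-1}\preceq O(\beta_s^\gamma)H_s\qquad(s\ge2).
\]
The graph $H_1$ has $O(k^2\delta^{-2}/\beta_1)$ edges, and for $s\ge2$ the graph $H_s$ has $O(k^2\beta_s^{\gamma-1})$ edges. In all cases this is $O(k^2\beta_s^{-3/4})$. Since $\beta_s^\gamma\le\beta_{s-1}^{1/20}$, building level $s\ge2$ costs $O(k^2\beta_{s-1}^{-1/2})$. These costs sum to $O(k^2)$.

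\emph{Step 4: solving along the chain.} We build a $\frac12$-solver for each $H_s$, of cost $c_s$. The last graph has $O(k^{1+\gamma})$ edges. By (F5) and Chebyshev iteration, with exact solves in the tree,
\[
c_{\bar s}=O(k^{3/2+2\gamma})=O(k^2\beta_{\bar s-1}^{-1/4}).
\]
For $s<\bar s$, refinement gives $c_s\le C\beta_s^{1/20}(k^2\beta_s^{-3/4}+c_{s+1})$ with an absolute constant $C$. Unroll this recursion and use $\beta_1\cdots\beta_s\le\beta_s^2$ for $s<\bar s$:
\[
c_1=O\Big(k^2\sum_{s<\bar s}C^s\beta_s^{1/10-1/4}\Big)
=O\Big(k^2\beta_1^{-1/8}\sum_{s<\bar s}C^s\beta_s^{-1/40}\Big)=O(\delta k^2).
\]
The last sum is bounded because $\beta_s\ge2^{2^{s-1}}$ for $s<\bar s$. Finally, $O(\log(1/\delta))$ refinement steps give a $\delta$-solver for $H_1$ of cost $O(k^2\delta\log(1/\delta))=O(k^2)$. Since $H_1\approx_{O(\delta)}S$, this is an $O(\delta)$-solver for $S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
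\begin{proof}
Apply Lemma~\ref{lem:rand}, with exponent $2c+1$, to every window of every component. There are at most $m$ windows, so all succeed with probability at least $1-n^{-2c}\ge1-(mn)^{-c}$. By Lemma~\ref{lem:sweep}, a component with $m'$ rows costs $O(m'n)$ for the set-up and for each pass. These costs sum to $O(mn)$. It remains to show that, on each component, a pass multiplies each of the three errors by at most $n^{-4}\le1/(mn)$.

Line 1 of Alg.~\ref{alg:pass} centers the columns of $T-T^*$. This is an orthogonal projection, so it does not increase $\|T-T^*\|_w$, and it at most doubles $\|T-T^*\|_\infty$. It removes the column part of $M$ and, by the triangle inequality, adds at most that much to the row part. So it does not increase $M$.

After line 1, \eqref{eq:state} holds. The rest of the pass replaces $r$ by $(\Id-SZ)r$ and $z$ by $z'=(\Id-ZS)z$. By Lemma~\ref{lem:sweep}, it multiplies $M$ by at most $n^{-7}$.

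Let $\osc z=\max_iz_i-\min_iz_i$. Any $r\perp\one$ satisfies $|r^\top z|\le\frac12\|r\|_1\osc z$. Since $Z$ is symmetric, Lemma~\ref{lem:sweep} gives
\[
z'_i-z'_{i'}=\big((\Id-SZ)(e_i-e_{i'})\big)^\top z\le n^{-7}\osc z.
\]
So $\osc z'\le n^{-7}\osc z$. Two rows which share a column of the support differ in $z$ by at most $2\|\Gamma z\|_\infty$. By connectedness, $\|\Gamma z\|_\infty\le\osc z\le2n\|\Gamma z\|_\infty$. The whole pass therefore multiplies $\|T-T^*\|_\infty$ by at most $2\cdot2n\cdot n^{-7}\le n^{-4}$.

Finally, $\osc$ is a norm on vectors modulo constants, so $\Id-ZS$ has spectral radius at most $n^{-7}$ on that space. It is self-adjoint for the inner product defined by $S$, so its norm for that inner product is also at most $n^{-7}$. Since $z^\top Sz=\|\Gamma z\|_w^2$, this proves the remaining bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}
\begin{proof}
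(a) For each window, use Lemma~\ref{lem:det} with $\delta=\min(1/2,n^{-\gamma/C_0})$, followed by $O(1+1/\gamma)$ refinement steps. This gives a $Q^{-2}$-solver of cost $O(|I_s|n)$ in $O(|I_s|n^{1+\gamma})$ operations. The rest of the proof of Theorem~\ref{thm:main} is deterministic.

(b) In Alg.~\ref{alg:pass}, take $Z$ on each component to be the solver of Lemma~\ref{lem:det}, with $\delta=\min(1/2,\lambda^{-1/(2C_0)})$. The set-up costs $O(mn\sqrt\lambda)$. Since $Z\approx_\delta S^+$, each pass multiplies $\|T-T^*\|_w$ by at most $\delta$, so $O(\lambda/\log\lambda)$ passes suffice. The bound on the mass follows from $M(T)=M(T-T^*)\le2\|T-T^*\|_w$ and $\|T^0-T^*\|_w\le\|T^0\|_w$.
\end{proof}

\end{document}
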